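# A Short Proof of a Corrected Consistency Theorem for Jump Detection in Blurred Regression Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the four jump detectors of Kang and Qiu (2014) for blurred and noisy regression surfaces. Their Theorem 3.1 asserts almost sure convergence in Hausdorff distance at the rate $O(h_n)$, where $h_n$ is the bandwidth. We show that it is false as printed, and we give a short proof of a corrected version. The noise, blur and bandwidth conditions, the excluded regions and the rate are retained, and two conditions are added. The threshold must exceed the bias in continuity regions. Also, the jump curves must be uniformly two-sided, with jump sizes bounded away from zero. Counterexamples show that neither condition can be dropped. The proof treats the four detectors together and uses no tangent lines. With the threshold condition but without uniformity, curves having one-sided tangents are still estimated consistently, though possibly more slowly.

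**Key Words:** Corkscrew condition; Edge detection; Hausdorff distance; Jump location curves; Local kernel smoothing; Strong consistency.

## 1 Introduction

The discontinuities of a regression surface often mark the objects of interest, such as the outlines in an image. They usually have to be located from data that are both blurred and noisy. Kang and Qiu (2014) proposed four detectors for this task, none of which needs the point spread function (psf). Each detector cuts a circular window across the estimated gradient and compares kernel fits on the two halves.

Estimation of jump curves by sets of flagged points was developed for unblurred data by Qiu and Yandell (1997) and Qiu (2002), among others; see also Garlipp and Müller (2007). More recently, Henneuse (2024) replaced smoothness of the curves by a geometric condition and a lower bound on the jump size. That work concerns a histogram detector with Gaussian noise and no blur, and it is the closest to ours in its assumptions. The only earlier proof known to us for the four detectors is in the supplement to Kang and Qiu (2014). We were unable to consult that file, and we use nothing from it.

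Theorem 3.1 of Kang and Qiu cannot be proved exactly as printed, because it is false (Section 4). In this paper, we prove it after adding a threshold condition and a uniformity condition on the jump curves. The proof rests on two ideas.

First, the natural way to show detection is to center the window on the curve and prove that the dividing line follows the tangent. This requires tangents, and corners need separate care. We instead use a window that barely touches the curve. The far side of the jump then occupies only a small cap at the rim. The estimated gradient must point along the axis of the cap, and all the weights on the cap have one sign. So nothing cancels, whatever the shape of the curve.

Second, the half-windows depend on the data, but there are only polynomially many of them. After the errors are truncated at $n$, every relevant noise sum has a bounded exponential moment. One union bound then controls all locations, directions and detectors.

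The ingredients are classical. Touching a set with a ball is familiar from the maximum principle and from set estimation (e.g., Walther 1997). Our two-sidedness is the corkscrew condition of Jerison and Kenig (1982). The exponential bound is of Bernstein type, and counting half-planes goes back at least to Vapnik and Chervonenkis (1971). As we recall, truncation of the errors is also used by Qiu (2009). Everything needed from these ideas is proved below.

Section 2 puts the detectors in a common form. Section 3 states the results, Section 4 gives the counterexamples, and Section 5 concludes. The proofs are in the Appendix.

## 2 The Jump Detectors

### 2.1 The model

Let $\Omega=[0,1]^2$. At each design point $p=(i/n,j/n)$, $1\le i,j\le n$, we observe
$$Z(p)=G\{f\}(p)+\varepsilon_{ij},\qquad G\{f\}(p)=\int g(v;p)f(p-v)\,dv .$$
The blur looks slightly beyond $\Omega$, so $f$ is defined on an open neighborhood of $\Omega$. Its jump location curves form a closed set $S$ of zero area that meets $\Omega$. The singular set $J_S\subset S$ consists of the crossing points, the points lacking a one-sided tangent, and the points with zero jump size.

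We write $B(x,r)$ for an open disc, $d$ for Euclidean distance, and $d_H$ for Hausdorff distance. With $h=h_n$ the bandwidth and $Z_{1-\alpha_n}$ the standard normal quantile, put
$$m=nh,\qquad t_n=Z_{1-\alpha_n}/m,\qquad R_n=\{x\in[h,1-h]^2: d(x,J_S)>h\}.$$

### 2.2 A common form of the four detectors

For a design point $p\in[h,1-h]^2$, let $\Lambda$ be the set of $u$ such that $|u|\le1$ and $p+hu$ is a design point. This is the part of $m^{-1}\mathbf Z^2$ in the closed unit disc, less at most two points when the window touches the border. Write
$$Z_p(u)=Z(p+hu),\qquad \langle\phi\rangle=m^{-2}\sum_{u\in\Lambda}\phi(u),$$
and define $\varepsilon_p(u)$ likewise.

Let $\hat\theta$ be the unit vector along the slope of the $K$-weighted least squares plane, chosen arbitrarily if the slope is zero. When the window does not touch the border, the symmetry of $\Lambda$ and $K$ shows that
$$\text{the slope is a positive multiple of }\langle uKZ_p\rangle. \tag{1}$$

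For a unit vector $\theta$, split $\Lambda$ into $U=\{u\cdot\theta\ge0\}$ and $V=\{u\cdot\theta<0\}$. On each half, fit a constant (detectors LCK and LC2K) or a plane (LLK and LL2K) by least squares with weights $K(u)L(|u\cdot\theta|)$. For LCK and LLK, take $L\equiv1$. The difference of the two intercepts is linear in the data:
$$D=\langle WZ_p\rangle,\qquad W=W_{p,\theta}.$$
This contrast annihilates constants. For LLK and LL2K it annihilates all affine functions.

The standardizing denominator of Kang and Qiu equals $m^{-1}\langle W^2\rangle^{1/2}$. So, with $\theta=\hat\theta$, the point $p$ is flagged exactly when
$$|D|>\hat\sigma\,t_n\langle W^2\rangle^{1/2}. \tag{2}$$
The set of flagged points is $\widehat S_n$, and the quantity to be bounded is
$$\Delta_n=d_H(\widehat S_n\cap R_n,\ S\cap R_n).$$

## 3 Statistical Properties

The following conditions are those of Kang and Qiu, with less smoothness required.

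- **(C1)** $\{\varepsilon_{ij}:i,j\ge1\}$ is an i.i.d. array with mean $0$ and variance $\sigma^2\in(0,\infty)$. The scale $\hat\sigma$ is $\sigma$ or a strongly consistent estimator of it.
- **(C2)** $K$ is a circularly symmetric density, continuous on its support, which is the closed unit disc. $L$ is a continuous nondecreasing density on $[0,1]$.
- **(C3)** Each $g(\cdot\,;p)$ is a density with mean zero that vanishes for $|v|>\rho_n$.
- **(C4)** The sequences $h$, $\log n/(nh^4)$, $\rho_n/h$, $\alpha_n$, $t_n$ and $h^2/t_n$ all tend to $0$.
- **(C5)** For some constant $M$, $f$ is $M$-Lipschitz on every disc that misses $S$.

The printed theorem asserts that $\Delta_n=O(h)$ almost surely (a.s.) when, in addition, $f$ is piecewise $C^3$ and the kernels are Lipschitz. Two repairs are needed. The first concerns the threshold.

- **(T)** Either $h/t_n\to0$, or the detector is LLK or LL2K and $\nabla f$ is $M$-Lipschitz on every disc that misses $S$.

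Thus the printed range of thresholds is kept for LLK and LL2K when $f$ has bounded second derivatives off $S$. Otherwise, $nh^3/Z_{1-\alpha_n}\to0$ is replaced by $nh^2/Z_{1-\alpha_n}\to0$.

The second repair concerns the curves. Fix $\kappa\in(0,1)$. A disc $B\subset\Omega\setminus J_S$ centered on $S$ is *two-sided* if $B\setminus S$ is a disjoint union of two open sets, its *sides*, such that

(a) whenever $q\in S$ and $B(q,\tau)\subset B$, each side contains a disc of radius $\kappa\tau$ inside $B(q,\tau)$;

(b) $f$ is $M$-Lipschitz on each side.

At each point of $S\cap B$, $f$ then has a limit from either side. The *jump of $B$* is the infimum over $S\cap B$ of the absolute difference of these limits. For $\beta\ge0$, consider the following condition.

- **(G$_\beta$)** There is $\kappa\in(0,1)$ such that, whenever $0<r\le\kappa$, $x\in\Omega$ and $d(x,S)\le\kappa r$, the disc $B(x,r)$ contains a two-sided disc of radius $\kappa r$ and jump at least $\kappa r^\beta$.

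**Theorem 3.1.** *Assume (C1)–(C5), (T) and (G$_\beta$). For each of the four detectors, the following hold almost surely.*

*(i) If $\beta=0$, then $\Delta_n=O(h_n)$.*

*(ii) If $\beta>0$, then $\Delta_n=O\{h_n+(h_n+t_n)^{1/\beta}\}$.*

*(iii) In either case, $\liminf_n\Delta_n/h_n\ge1$.*

Part (i) is the conclusion of Kang and Qiu, and part (iii) shows that its order is exact. Part (ii) allows the jump size to vanish. It gives $O(h_n)$ again when $\beta=1$ and $t_n=O(h_n)$.

Condition (G$_\beta$) holds for the usual piecewise smooth images, including those with corners and crossings. Suppose that $S$ consists of finitely many simple $C^1$ arcs that meet only at their endpoints and at nonzero angles. Suppose that they meet the border of $\Omega$ only by crossing its sides transversally. Let $f$ be Lipschitz on either side of each arc, with jump size at least a positive constant times the $\beta$th power of the distance to the endpoints. For $\beta=0$, this says that the jump size is bounded below.

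To check (G$_\beta$), cut the arcs at the border. By transversality, $x$ is within $O(\kappa r)$ of an arc in $\Omega$. Move along this arc by at most $r/4$, to a point at arc length at least $r/4$ from both ends. By the angle conditions, its distance from the border and from the other arcs is at least a fixed multiple of $r$. For small $\kappa$, the disc of radius $\kappa r$ about it is cut by one nearly flat graph, and so has the required properties.

The next result shows what remains true when the curves are only assumed to have one-sided tangents. Call $s\in S$ *regular* if it is interior to $\Omega\setminus J_S$ and the following holds. Near $s$, the set $S$ is a simple arc through $s$ with two one-sided tangent rays at $s$, and it separates two regions on each of which $f$ is $M$-Lipschitz, with different limits at $s$. A regular point is a *cusp* if the two rays coincide.

**Theorem 3.2.** *Assume (C1)–(C5) and (T). For each of the four detectors, the following hold almost surely.*

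*(i) For large $n$, every flagged point is within $2h_n$ of $S$. At each regular point $s$ that is not a cusp, $d(s,\widehat S_n\cap R_n)=O(h_n)$, with a constant that may depend on $s$.*

*(ii) If every disc centered on $S\cap\Omega$ contains an arc of regular points, then $\Delta_n\to0$.*

## 4 Counterexamples

Each example satisfies the printed hypotheses. We take Gaussian errors, $h=n^{-1/5}$, and a uniform psf with $\rho_n=h^2$. We use Lemmas A.1 and A.2 of the Appendix, including the constants $a\ne b$ defined there. Fix $\lambda\in(1/2,1)$ such that $a-bt\neq0$ on $[\lambda,1]$.

**Example 1 (low threshold).** Let $t_n=h^{3/2}$ and $f=x+1(x>3/4)$, so that (G$_0$) holds. At the design point nearest $(1/2,1/2)$, (1) gives $\hat\theta\to(1,0)$. For LCK and LC2K,
$$D/h\to a\int|u_1|K(u)L(|u_1|)\,du>0 .$$
Since $t_n=o(h)$, the point is flagged, and $\liminf\Delta_n\ge1/4$.

A crease in $f$ defeats LLK and LL2K as well. Take $f=(x-1/2)_++1(x>3/4)$, and let $p$ be nearest $(1/2-\lambda h,1/2)$. Then $G\{f\}(p+hu)=h(u_1-\lambda)_++o(h)$ and $\hat\theta\to(1,0)$. Hence
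$$D/h\to\int(u_1-\lambda)_+(a-bu_1)K(u)L(|u_1|)\,du\ne0,$$
and again $\liminf\Delta_n\ge1/4$.

**Example 2 (vanishing jump).** Let $f=(y-1/2)^\beta\,1(x>1/2)$, with $\beta$ a positive integer. Then $S=\{x=1/2\}$ and $J_S=\{(1/2,1/2)\}$. At a design point $(x,y)$,
$$|D|\le C(|y-1/2|+2h)^\beta+o(h^2).$$
If $h=o(t_n^{1/\beta})$, there is thus $c'>0$ such that no point with $|y-1/2|\le c't_n^{1/\beta}$ is flagged for large $n$. But $(1/2,1/2+2h)\in S\cap R_n$, so
$$\Delta_n\ge c't_n^{1/\beta}-2h,\qquad \Delta_n/h\to\infty .$$
For $\beta\ge2$, (C4) already implies $h=o(t_n^{1/\beta})$. So the printed conclusion fails for all four detectors and every permitted threshold. The example also attains the rate in Theorem 3.1(ii) when $h=o(t_n)$.

**Example 3 (cusp).** Let $t_n=h^{1/2}$ and $f=1\{|y-1/2|<(x-1/2)^3\}$. The jump size is $1$, and one-sided tangents exist everywhere. In a window centered at $x\le1/2+h^{2/3}$, $G\{f\}$ vanishes outside a horizontal strip of width $O(h^2)$. Hence $D=O(h)=o(t_n)$, and the center is not flagged. Since $(1/2+2h,1/2+8h^3)\in S\cap R_n$, we get $\Delta_n\ge h^{2/3}-2h$.

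**Example 4 (tangency to the border).** Let $t_n=h^{1/2}$ and $f=1\{y<(x-1/2)^2\}$. Let $p$ be nearest $(1/2+\sqrt{h/2},\,(1/2+\lambda)h)$, so that $p\in R_n$. Outside a strip of width $o(1)$, we have $G\{f\}(p+hu)=1(u_2<-\lambda)$. Hence $\hat\theta\to(0,-1)$ and
$$D\to\int_{u_1>\lambda}(a-bu_1)K(u)L(u_1)\,du\ne0,$$
so $p$ is flagged. Every point of $S\cap R_n$ has $|x-1/2|\ge\sqrt h$. Therefore $\Delta_n\ge\sqrt h/4$ for large $n$.

## 5 Conclusions

Under (T) and (G$_0$), the rate stated by Kang and Qiu is correct and of exact order for all four detectors. The examples show that neither condition can be deleted. We do not claim that they are necessary for every individual surface. The proof needs only a finite error variance and Lipschitz bounds, and its probabilistic tools are Markov's inequality and the Borel–Cantelli lemma.

Condition (C1) follows the notation of Kang and Qiu in using one array of errors for all $n$. If the errors are redrawn for each $n$, only the first step of Lemma A.2 changes. The probability that some error exceeds $n$ in absolute value is at most $n^2P(|\varepsilon_{11}|>n)$. This tends to zero, and it is summable if $E|\varepsilon_{11}|^3<\infty$. So the results then hold in probability, and almost surely under a third moment.

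## Appendix: Proofs

Conditions (C1)–(C5) are assumed throughout, and $n$ is large. All bounds are uniform in the design point $p$ and the direction $\theta$.

### A.1 Three lemmas

**Lemma A.1 (weights).** *There are constants $a\ne b$ such that, on each of $U$ and $V$,*
$$W(u)=\pm\,\ell(u)K(u)L(|u\cdot\theta|),$$
*where $\ell$ is affine and its coefficients differ by $o(1)$ from those of $a-b|u\cdot\theta|$. The sign is $+$ on $U$ and $-$ on $V$. Consequently:*

*(i) $W$ is bounded, and the right side of (2) eventually lies between $t_n/C_0$ and $C_0t_n$ a.s., for a constant $C_0$.*

*(ii) For every small $\eta>0$ there is $c>0$ such that, on each of the two caps $\{u\in\Lambda:|u\mp\theta|\le5\eta\}$, $W$ has one sign and $|W|\ge cK$.*

*Proof.* Use coordinates $u_1=u\cdot\theta$ and $u_2=u\cdot\theta^\perp$. Let $X=1$ for a constant fit and $X=(1,u_1,u_2)^T$ for a plane. On $U$, the normal equations show that $\ell$ is the first entry of $\langle1_UXX^TKL\rangle^{-1}X$.

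The matrix here is a Riemann sum with mesh $1/m\to0$. It converges, uniformly in $\theta$, to the positive definite matrix $\int_{u_1>0}XX^TKL\,du$, which does not depend on $\theta$. By symmetry in $u_2$, the limit of $\ell$ has the form $a-bu_1$. The same argument with $-\theta$ applies to $V$.

For a constant fit, $b=0<a$. For a plane,
$$\int_{u_1>0}(a-bu_1)KL\,du=1,\qquad\int_{u_1>0}(a-bu_1)u_1KL\,du=0 .$$
If $a=b$, the second equation forces $a=0$, which contradicts the first.

Thus $W$ is bounded. Also $\langle1_UW\rangle=1$, so $\langle W^2\rangle$ is bounded below by the Cauchy–Schwarz inequality. This gives (i). Part (ii) holds because $|u\cdot\theta|\ge1-5\eta$ on the caps, and $(a-b)L(1)\ne0$. ∎

**Lemma A.2 (noise).** *Almost surely,*
$$\sup_{p,\theta}\big(|\langle W\varepsilon_p\rangle|+|\langle uK\varepsilon_p\rangle|\big)=O\{\log n/(nh^2)\}=o(h^2).$$

*Proof.* We have
$$\sum_{i,j}P\{|\varepsilon_{ij}|>\max(i,j)\}=\sum_k(2k-1)P(|\varepsilon_{11}|>k)\le\sigma^2 .$$
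By Borel–Cantelli, a.s. $\max_{i,j\le n}|\varepsilon_{ij}|\le n$ for all large $n$. So we may replace $\varepsilon_{ij}$ by $n\xi_{ij}$, where $\xi_{ij}=n^{-1}\varepsilon_{ij}1(|\varepsilon_{ij}|\le n)$.

Both $|E\xi_{ij}|$ and $E\xi_{ij}^2$ are at most $\sigma^2/n^2$, and $e^x\le1+x+x^2$ for $|x|\le1$. Hence, for any fixed weights $|w_{ij}|\le1$,
$$E\exp\Big(\sum_{i,j\le n}w_{ij}\xi_{ij}\Big)\le(1+2\sigma^2/n^2)^{n^2}\le e^{2\sigma^2}.$$
By Markov's inequality,
$$P\Big(\Big|\sum w_{ij}\xi_{ij}\Big|>8\log n\Big)\le2e^{2\sigma^2}n^{-8}. \tag{3}$$

Open and closed half-planes $\Pi$ cut out only $O(n^4)$ subsets of $\Lambda$. Indeed, the ordering of $\Lambda$ by $u\cdot\theta$ changes only at the $O(n^2)$ directions perpendicular to differences of its points, and each ordering can be cut in $O(n^2)$ places.

Let $\phi$ be $K$ or a coordinate of $uK$. Apply (3) with the weights $1_\Pi\phi/\max K$, for all $O(n^6)$ choices of $(p,\Pi,\phi)$. By Borel–Cantelli,
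$$\max_{p,\Pi,\phi}|\langle1_\Pi\phi\,\varepsilon_p\rangle|=O(m^{-2}n\log n)\quad\text{a.s.} \tag{4}$$
Taking $\Pi\supset\Lambda$ bounds $\langle uK\varepsilon_p\rangle$.

Since $L$ is nondecreasing, $1_UL(u\cdot\theta)=\int_0^{L(1)}1_{\Pi_y}(u)\,dy$ on $\Lambda$ for suitable half-planes $\Pi_y$, and likewise for $V$. By Lemma A.1, $\langle W\varepsilon_p\rangle$ is therefore at most a constant times the maximum in (4). Finally, $\log n/(nh^2)=o(h^2)$ by (C4). ∎

From now on we work on the event of probability one on which these two lemmas hold. The rest of the argument is deterministic.

**Lemma A.3 (detection).** *Given $\kappa$, there is a constant $A\ge4$ such that, for large $n$, every two-sided disc $B$ with radius at least $Ah$ and jump at least $A(h+t_n)$ contains a point of $\widehat S_n\cap R_n$. It is enough that (a) hold for $\tau\ge h/A$.*

*Proof.* Take $\eta$ and $c$ from Lemma A.1(ii), and put $\gamma=\eta^2/8$. Let $A\ge2/\kappa+4+2/\gamma$. We will enlarge $A$ below; no other constant depends on it.

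*The window.* Let $s$ be the center of $B$. By (a), $B(s,2h/\kappa)$ contains a point at distance at least $2h$ from $S$. On the segment from this point to $s$, choose $v$ with $d(v,S)=2h$. Let $q=v+2h\nu$ be a nearest point of $S$, where $|\nu|=1$.

Let $p$ be a design point nearest $v+(1+\gamma)h\nu$. Rounding moves it by at most $1/n=o(h)$. Then $B(p,2h)\subset B$, so $p\in R_n$ and (1) applies.

The disc $B(v,2h)$ is connected and misses $S$, so it lies in one side of $B$. Call the other side $Q$. Let $f_0$ and $f_0+\delta$ be the limits of $f$ at $q$ from the first side and from $Q$. Then $|\delta|\ge A(h+t_n)$, and (b) gives
$$Z_p(u)=f_0+\delta H(u)+O(h)+\varepsilon_p(u),\qquad H(u)=G\{1_Q\}(p+hu)\in[0,1]. \tag{5}$$

*$H$ is confined to a cap.* If $H(u)>0$, then $|p+hu-v|\ge2h-\rho_n$. Hence $|u+\nu|\ge2-2\gamma$. By the parallelogram law,
$$|u-\nu|^2\le4-(2-2\gamma)^2\le\eta^2. \tag{6}$$

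*$H$ has positive mass.* The disc $B(q,\gamma h/2)$ lies in $B(p,h)$. By (a), it contains a disc of radius $\kappa\gamma h/2$ in $Q$. Since $\rho_n=o(h)$, we have $H=1$ on a disc of radius $\kappa\gamma/4$ inside the unit disc. As $K$ has full support, its integral over such discs has a positive minimum, by compactness. The Riemann sums converge uniformly, so
$$\mu=\langle KH\rangle\ge c_1>0 .$$

*The point $p$ is flagged.* By (5), Lemma A.2 and $\langle uK\rangle=0$,
$$\frac{\langle uKZ_p\rangle}{\delta\mu}=\frac{\langle uKH\rangle}{\langle KH\rangle}+O(1/A).$$
The ratio on the right is an average of points satisfying (6). So, for large $A$, the left side is within $2\eta$ of $\nu$. By (1), one of $\pm\hat\theta$ is then within $4\eta$ of $\nu$. Thus $H$ vanishes outside one of the two caps of Lemma A.1(ii). Since $\langle W\rangle=0$, (5) and Lemma A.2 give
$$|D|\ge|\delta|\,|\langle WH\rangle|-O(h)\ge cc_1A(h+t_n)-O(h).$$
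For large $A$ this exceeds $C_0t_n$, so $p$ is flagged. ∎

### A.2 Proof of Theorem 3.1

Suppose that $d(p,S)\ge2h$. On $B(p,2h)$, $f$ is a constant plus $O(h)$. Under the second alternative of (T), it is an affine function plus $O(h^2)$. By (C3), the blur preserves affine functions. Lemmas A.1 and A.2 then give $D=O(h)$ under the first alternative and $D=O(h^2)$ under the second. In either case $D=o(t_n)$. Hence, for large $n$,
$$\text{every flagged point is within }2h\text{ of }S. \tag{7}$$

Take $A$ from Lemma A.3, and put
$$r=\begin{cases}Ah/\kappa,&\beta=0,\\[2pt] Ah/\kappa+\{A(h+t_n)/\kappa\}^{1/\beta},&\beta>0.\end{cases}$$
For large $n$ we have $r\le\kappa$, $\kappa r\ge Ah$ and $\kappa r^\beta\ge A(h+t_n)$.

Let $x$ be any point of $\widehat S_n$ or of $S\cap\Omega$. By (7), $d(x,S)\le\kappa r$. So (G$_\beta$) gives a two-sided disc in $B(x,r)$ to which Lemma A.3 applies. This disc contains a point of $\widehat S_n\cap R_n$, and its center is a point of $S\cap R_n$. Therefore $\Delta_n\le r$, which proves (i) and (ii).

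The flagged point built in Lemma A.3 satisfies $d(p,S)\ge2h-|p-v|\ge(1-2\gamma)h$. Since $\gamma$ can be taken arbitrarily small, (iii) follows. ∎

### A.3 Proof of Theorem 3.2

The proof of (7) did not use (G$_\beta$), so the first claim of (i) holds.

Let $s$ be regular and not a cusp. Its tangent rays bound two sectors. Choose $\kappa$ so that every disc of radius $\tau/2$ centered on the rays contains a disc of radius $2\kappa\tau$ in each sector. Take $A$ from Lemma A.3.

Inside $B(s,Ah)$, the arc stays within $o(h)$ of the rays, entering along one and leaving along the other. With this margin removed, the two sectors lie on different sides of the arc. Hence $B(s,Ah)$ satisfies (a) for $\tau\ge h/A$ when $n$ is large. It also satisfies (b), and its jump tends to the nonzero jump size at $s$. Lemma A.3 gives $d(s,\widehat S_n\cap R_n)\le Ah$, which completes (i).

For (ii), note first that there are only countably many cusps. At a cusp $s$, there are a rational vector $e$ and a rational $r>0$ such that $(x-s)\cdot e>0$ for all $x\in S\cap B(s,r)$ other than $s$. Two cusps with the same pair $(e,r)$ are at least $r$ apart. So the regular points that are not cusps are dense in $S\cap\Omega$.

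Given $\zeta>0$, cover $S\cap\Omega$ by finitely many discs $B(s_k,\zeta)$ centered at such points. By (7) and compactness, these discs also cover $\widehat S_n$ for large $n$. Each $s_k$ eventually lies in $S\cap R_n$ and, by (i), within $\zeta$ of $\widehat S_n\cap R_n$. Thus $\Delta_n\le2\zeta$ for large $n$. ∎
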